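# How Tightly Spectral Accuracy Controls Low-Rank Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

When the coordinates of a low-rank factorization are chosen by minimizing a spectral curvature criterion, different near-minimizers can produce different updates of the product. The known certificate for this variation is one-sided. It can overestimate the variation by an unbounded factor, and it can be infinite when the minimizer is unique. We give a two-sided certificate for every convex monotone spectral criterion. It is computed from polynomially many convex programs, never exceeds the known bound, and is within a factor $O(k^4)$ of the true worst-case variation, where $k$ is the latent dimension. This factor is independent of the criterion, curvature, factors, gradient, budget and tolerance. We also prove that, for every such criterion, spectral accuracy determines the update if and only if the gradient has no leakage into a single latent subspace. For the largest eigenvalue and all other polyhedral criteria, the update error is then $O(\delta^{2^{-k}})$ at objective gap $\delta$. A least-squares loss attains this exponent.

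## 1 Introduction

The pairs $(UG,G^{-1}V)$, $G\in\mathrm{GL}(k)$, have the same product, but a gradient step moves that product by an amount that depends on $G$ (Arora et al., 2018; Zhang et al., 2025). Suppose $G$ is chosen by approximately minimizing a spectral function of the curvature. Anonymous (2026, Theorem 1) proved that an objective gap $\delta$ changes the product response by at most $C_{\mathcal Q}\sqrt{\kappa\delta}$. The coefficient $\kappa$ measures how well one optimality certificate covers the gradient.

That paper proves a converse for the largest eigenvalue at an interior optimum, assuming a simple top eigenvalue or a certificate supported on the whole top eigenspace. It lists the absence of a general converse as a limitation. We ask a quantitative question that contains this one: *can convex optimization determine the worst-case response error, from both sides, for every criterion and every tolerance?* It can, up to a factor depending only on $k$.

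**A rank-four example.** Section 5 constructs a least-squares problem with $k=4$ whose largest-eigenvalue objective has a unique, interior minimizer. The response therefore converges as the gap closes. Nevertheless, every subgradient certificate has $\kappa=\infty$, and a coordinate with relative gap below $8\times10^{-6}$ changes the response by more than 28%. Neither a better subgradient nor a better constant in the square-root bound can describe this problem.

**Contributions.**

- **A two-sided certificate.** Theorem 1 estimates the worst-case response error within a factor $O(k^4)$. It implies the earlier theorem and requires neither coverage nor an optimal reference.
- **An exact boundary for every criterion.** Theorem 3 determines the affine hull of the optimizer set and proves that zero leakage is necessary and sufficient for identification. Repeated eigenvalues and boundary optima are included.
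- **The worst rate, determined.** Theorem 5 gives the exponent $2^{-r}$ for polyhedral criteria, where $r\le k$ is the codimension of the free subspace. It is attained for every $1\le r\le k$.

## 2 The coordinate problem and its convex lift

We use the setting of Anonymous (2026). Fix $U\in\mathbb R^{m\times k}$, $V\in\mathbb R^{k\times n}$, a product gradient $D\in\mathbb R^{m\times n}$, and a positive semidefinite (PSD) operator $H$ on factor variations $(\dot U,\dot V)$. No rank assumptions are made.

**The response.** In the coordinates $T=GG^\top$, a simultaneous gradient step of size $\eta$ changes $UV$ by $-\eta\mathcal P_T(D)+\eta^2D(UV)^\top D$, where
$$\mathcal P_T(D)=UTU^\top D+DV^\top T^{-1}V .$$
Only the *response* $\mathcal P_T(D)$ depends on the coordinates.

**The budget and the criterion.** A *criterion* is a finite, convex, orthogonally invariant, Loewner-monotone function $\Phi$ on PSD operators. For $k\times k$ matrices $X,Y\succ0$, put
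$$\mathcal W(X,Y)(\dot U,\dot V)=(\dot UY,X\dot V),\qquad \Psi(X,Y)=\Phi\big(H^{1/2}\mathcal W(X,Y)H^{1/2}\big).$$
The function $\Psi$ is convex, continuous and monotone in each argument. The coordinate objective is $F(T)=\Psi(T,T^{-1})$. It is minimized over the budget
$$\mathcal Q=\{T:\underline T\preceq T\preceq\overline T\},\qquad 0\prec\underline T\preceq I\preceq\overline T,\quad \underline T\prec\overline T .$$
Write $\ell_0=\lambda_{\min}(\underline T)$ and $u_0=\lambda_{\max}(\overline T)$.

The reference coordinate is $I$, and it need not be optimal. Any feasible $S_0$ can be made the reference by substituting $S_0^{1/2}TS_0^{1/2}$ and transporting $U,V,H$ and the budget. This preserves objective values and responses (Anonymous, 2026, Appendix A.1).

**The quantity to be estimated.** For $\delta\ge0$, let
$$\mathcal S_\delta=\{T\in\mathcal Q:F(T)\le F(I)+\delta\},\qquad \omega_D(\delta)=\max_{T\in\mathcal S_\delta}\|\mathcal P_T(D)-\mathcal P_I(D)\|_F .$$
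The maximization defining $\omega_D$ is not a convex program.

**The earlier bound.** Let $\Xi\succeq0$ be a subgradient of $\Phi$ at $H$. Define $P_U,P_V\succeq0$ by
$$\operatorname{Tr}\big(\Xi H^{1/2}\mathcal W(X,Y)H^{1/2}\big)=\operatorname{tr}(P_VX)+\operatorname{tr}(P_UY).$$
A *subgradient certificate* consists of such a $\Xi$ and multipliers $\Lambda_u,\Lambda_l\succeq0$ satisfying
$$\widetilde P:=P_V+\Lambda_u=P_U+\Lambda_l,\qquad \langle\Lambda_u,\overline T-I\rangle=\langle\Lambda_l,I-\underline T\rangle=0. \tag{1}$$
Put $Q_D=U^\top DD^\top U+VD^\top DV^\top$. Let $\kappa_\Phi(D)$ be the least $\kappa\ge0$ with $Q_D\preceq\kappa(P_U+P_V)/2$, or $\infty$ if there is none. When it is finite, Theorem 1 of Anonymous (2026) says that
$$\omega_D(\delta)\le C_{\mathcal Q}\sqrt{\kappa_\Phi(D)\,\delta},\qquad C_{\mathcal Q}=\sqrt{u_0}\|U\|_{\rm op}+\ell_0^{-1/2}\|V\|_{\rm op}. \tag{2}$$

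**The lift.** We relax the relation $Y=X^{-1}$ and define
$$\widehat{\mathcal S}_\delta=\{(X,Y):Y\succ0,\ \ \underline T\preceq Y^{-1}\preceq X\preceq\overline T,\ \ \Psi(X,Y)\le F(I)+\delta\}.$$
The order constraints are equivalent to $Y\preceq\underline T^{-1}$, $X\preceq\overline T$ and $\left[\begin{smallmatrix}X&I\\I&Y\end{smallmatrix}\right]\succeq0$. Hence $\widehat{\mathcal S}_\delta$ is compact and convex. It contains $(T,T^{-1})$ for every $T\in\mathcal S_\delta$, and its projection onto $X$ is $\mathcal S_\delta$ (Lemma 6).

A *query* is the maximization of one linear function over $\widehat{\mathcal S}_\delta$. For $\Phi=\lambda_{\max}$, a query is a semidefinite program.

## 3 From convex queries to two-sided update accuracy

For symmetric $\Delta,\Delta'$, define
$$\mathcal A(\Delta)=U\Delta U^\top D,\qquad \mathcal B(\Delta)=DV^\top\Delta V,$$
$$\mathcal L=\mathcal A-\mathcal B,\qquad \mathcal M(\Delta,\Delta')=\tfrac12\mathcal B(\Delta\Delta'+\Delta'\Delta).$$
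The maps $\mathcal L$ and $\mathcal M$ give the linear and quadratic Taylor terms of the response at $I$.

A *spanner* of a compact subset $K$ of a $p$-dimensional vector space is a list of at most $p$ points of $K$ such that every point of $K$ is a linear combination of them with coefficients in $[-2,2]$. Awerbuch & Kleinberg (2008) show how to find one by linear optimization over $K$.

**The certificate.** First compute $\tau=\max_{\widehat{\mathcal S}_\delta}\operatorname{tr}(X+Y-2I)$.

- In the *narrow case* $\tau\le1/2$, take a spanner $(\Delta_i)$ of $\mathcal S_\delta-I$ and set
$$\beta_\delta(D)=2\sum_i\|\mathcal L(\Delta_i)\|_F+32\sum_{i,j}\|\mathcal M(\Delta_i,\Delta_j)\|_F. \tag{3}$$
- In the *wide case* $\tau>1/2$, take a spanner $((\Delta_i,\Delta_i'))$ of $\widehat{\mathcal S}_\delta-(I,I)$ and set
$$\beta_\delta(D)=2\sum_i\|\mathcal A(\Delta_i)+\mathcal B(\Delta_i')\|_F. \tag{4}$$

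Finally, with $c_{\mathcal Q}=(u_0\|U\|_{\rm op}^2+\ell_0^{-1}\|V\|_{\rm op}^2)^{1/2}$, put
$$w_D(\delta)=\max_{\widehat{\mathcal S}_\delta}\operatorname{tr}[Q_D(X+Y-2I)],\qquad \mathcal E_\delta(D)=\min\Big\{\beta_\delta(D),\ c_{\mathcal Q}\sqrt{w_D(\delta)}\Big\}.$$

**Theorem 1 (Two-sided certificates for the product response).** *For every criterion, every feasible reference, every $\delta\ge0$ and every $D$,*
$$\omega_D(\delta)\ \le\ \mathcal E_\delta(D)\ \le\ \beta_\delta(D)\ \le\ 10^6k^4\,\omega_D(\delta). \tag{5}$$
*The construction uses $O(k^4\log(k+1))$ queries that do not involve $D$, and one that does. Moreover, for every subgradient certificate with $\kappa_\Phi(D)<\infty$,*
$$\mathcal E_\delta(D)\le c_{\mathcal Q}\sqrt{\kappa_\Phi(D)\,\delta}\le C_{\mathcal Q}\sqrt{\kappa_\Phi(D)\,\delta}. \tag{6}$$

**Proof idea and use.** Along with any $T$, the set $\mathcal S_\delta$ contains the entire Loewner interval between the harmonic and arithmetic means of $T$ and $I$. In the narrow case, this expresses the whole Taylor remainder through $\mathcal M$ evaluated at points of the same set. The first two Taylor terms then determine $\omega_D$ up to an absolute constant. In the wide case, the set contains rank-one segments on which inversion is appreciably nonlinear. Along them $\mathcal A$ and $\mathcal B$ cannot cancel, and the lift loses only $O(k^2)$. Appendix A gives the proof.

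One spanner serves all gradients at the given tolerance, including all mini-batch gradients. Both outcomes of the test are informative: a small value guarantees an accurate update, and a large value proves that some near-optimal coordinate changes it substantially.

**A scalar comparison.** Let $m=n=k=1$, $U=V=D=1$, $H=I_2$, $\Phi=\lambda_{\max}$ and $\mathcal Q=[1/4,4]$. Then $F(t)=\max\{t,1/t\}$ and the response is $t+1/t$. For $\delta\le3$,
$$\omega_D(\delta)=\delta^2/(1+\delta).$$
Every subgradient certificate has $P_U=P_V=1/2$, so (2) gives $8\sqrt\delta$. Maximizing over the lift gives $2\delta$, and linearizing gives zero. Theorem 1 gives the correct order $\delta^2$.

The function $w_D$ also describes exactly what subgradient certificates can prove.

**Proposition 2 (The reach of subgradient certificates).** *Let $I$ minimize $F$ on $\mathcal Q$, and let $\kappa>0$. Some subgradient certificate satisfies $Q_D\preceq\kappa\widetilde P$ if and only if $w_D(\delta)\le\kappa\delta$ for all $\delta\ge0$.*

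At an interior optimum the multipliers vanish. Since $w_D$ is concave and nonnegative, the infimum of $\kappa_\Phi(D)$ over all certificates is then $\lim_{\delta\downarrow0}w_D(\delta)/\delta$.

## 4 Every criterion: an exact identification test

Now let $I$ minimize $F$ on $\mathcal Q$, and write $\mathrm{Opt}=\mathcal S_0$. Define the *free subspace*
$$\mathcal N=\sum_{T\in\mathrm{Opt}}\operatorname{range}(T-I).$$
Let $d=\dim\mathcal N$, and let the columns of $N$ be an orthonormal basis of $\mathcal N$.

**Theorem 3 (Optimizer geometry and identification).** *For every criterion, the affine hull of $\mathrm{Opt}$ is $\{I+NZN^\top:Z=Z^\top\}$. In particular, $\dim\mathrm{Opt}=d(d+1)/2$. The following are equivalent:*

1. *$\omega_D(\delta)\to0$ as $\delta\downarrow0$.*
2. *All minimizers give the same response.*
3. *The gradient has zero leakage: $N^\top U^\top D=0$ and $DV^\top N=0$.*
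4. *$w_D(0)=0$.*

Condition 4 is a single query and does not require knowing $\mathcal N$. The theorem extends the dimension count and the equivalence in Propositions 4 and 5 of Anonymous (2026) to all criteria, spectra and budget positions. Appendix B proves it together with the following consequence.

**Corollary 4 (A complete stopping rule).** *Let $T_j\in\mathcal Q$ satisfy $F(T_j)\to\min_{\mathcal Q}F$. Let $e_j$ be $\mathcal E_0(D)$ computed with $T_j$ as the reference. Every minimizer has response within $e_j$ of $\mathcal P_{T_j}(D)$. Furthermore, $e_j\to0$ if and only if all minimizers give the same response.*

## 5 Quantifying the rate of identification

Call $\Phi$ *polyhedral* if it is a maximum of finitely many functions
$$A\mapsto b+\sum_i a_i\lambda_i(A),\qquad a_1\ge a_2\ge\dots\ge0,$$
where eigenvalues are listed in decreasing order. Examples are $\lambda_{\max}$, sums of leading eigenvalues, and the trace.

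**Theorem 5 (The sharp worst-case exponent).**

*(a) Let $\Phi$ be polyhedral, let $I$ be a minimizer, and put $r=k-\dim\mathcal N$. There is a constant $C$, depending on the instance, such that*
$$\operatorname{dist}_F(T,\mathrm{Opt})\le C\,[F(T)-F(I)]^{2^{-r}}\qquad(T\in\mathcal Q).$$
*Under zero leakage, $\omega_D(\delta)=O(\delta^{2^{-r}})$.*

*(b) For all $1\le r\le k$, there are full-rank factors and a linear least-squares loss with the following properties. Take its gradient as $D$ and its Gauss–Newton operator as $H$, with $\Phi=\lambda_{\max}$ and $\mathcal Q=\{I/4\preceq T\preceq4I\}$. Then $I$ is a minimizer, $\dim\mathcal N=k-r$, the leakage is zero, $F(I)=\|\mathcal P_I(D)\|_F=1$, and*
$$\omega_D(\delta)\ge(2\delta)^{2^{-r}}/\sqrt3\qquad(0<\delta\le1/2).$$

The proof of (a) applies certificates repeatedly on shrinking latent subspaces. Each round fixes at least one more latent direction and costs one square root. Part (b) forces all $r$ rounds (Appendix C).

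For $r\ge2$, part (b) is incompatible with (2), so no subgradient certificate has a finite coefficient. Taking $r=k=4$ and $\delta=2^{-17}$ gives the example in the introduction.

## 6 Related work

**Low-rank coordinates and response certificates.** The problem, the matrix $Q_D$, the notion of leakage and the bound (2) are due to Anonymous (2026). Appendix A.4 adapts that paper's proof to the lift. Zhang et al. (2025) and Yen et al. (2025) design updates that do not depend on the initial factorization. The residual certificates of Li (2026) concern a structured preconditioner rather than its response to a gradient.

**Scalings and optimizer sets.** Balakrishnan & Boyd (1995) study uniqueness of optimal diagonal scalings. Lemmens & Roelands (2015), extending Lim (2013), show that the affine hull of a midpoint set for Thompson's metric is a translated Peirce space. For matrices, this is the same shape as in Theorem 3.

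**Convex tools.** The relaxation $X\succeq Y^{-1}$, with $\operatorname{tr}(XY)$ measuring its slack, is familiar in control (El Ghaoui et al., 1997). Spanners and their computation are due to Awerbuch & Kleinberg (2008). A spanner controls linear maps. The new step in Theorem 1 reduces the nonlinear response to linear and bilinear maps with a loss independent of the data.

**Error bounds.** Successive square roots and repeated-squaring examples are classical for convex quadratic systems (Wang & Pang, 1994) and for linear matrix inequalities (Sturm, 2000), where they arise from facial reduction (Borwein & Wolkowicz, 1981). Appendix C follows this pattern. The usual bounds on the number of rounds involve the matrix size or the number of variables, here of order $(m+n)k$ and $k^2$. Theorem 5 shows that $r\le k$ rounds suffice.

## 7 Limitations

The factor $10^6k^4$ is a worst-case guarantee, and neither its constant nor its exponent is claimed to be optimal. The query count assumes exact solutions and is not a bit-complexity bound. The certificate costs more than (2), and we report no experiments. Theorem 5(a) is restricted to polyhedral criteria, and its constant is not explicit. All results concern one plain gradient step with a fixed curvature operator.

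## 8 Conclusion

Convex optimization determines the variation of a low-rank update over near-optimal coordinates up to a factor depending only on the latent dimension. For every criterion, zero leakage decides whether this variation vanishes with the objective gap. When it does, the decay can be as slow as $\delta^{2^{-k}}$, and for polyhedral criteria it is never slower.

## References

Anonymous. When spectral accuracy controls low-rank updates. Submission to ICLR 2027, 2026.

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74(1):97–114, 2008.

V. Balakrishnan and S. Boyd. Existence and uniqueness of optimal matrix scalings. *SIAM J. Matrix Anal. Appl.*, 16(1):29–39, 1995.

J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 83(2):495–530, 1981.

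L. El Ghaoui, F. Oustry, and M. AitRami. A cone complementarity linearization algorithm for static output-feedback and related problems. *IEEE Trans. Automat. Control*, 42(8):1171–1176, 1997.

B. Lemmens and M. Roelands. Midpoints for Thompson's metric on symmetric cones. arXiv:1507.03087, 2015.

Z. Li. Structured preconditioning in affine-invariant geometry: Projection, certificates, and Kronecker separation. arXiv:2607.12286, 2026.

Y. Lim. Geometry of midpoint sets for Thompson's metric. *Linear Algebra Appl.*, 439(1):211–227, 2013.

J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10(4):1228–1248, 2000.

T. Wang and J.-S. Pang. Global error bounds for convex quadratic inequality systems. *Optimization*, 31:1–12, 1994.

J.-N. Yen et al. LoRA Done RITE: Robust invariant transformation equilibration for LoRA optimization. *ICLR*, 2025.

Y. Zhang, B. Li, and G. B. Giannakis. RefLoRA: Refactored low-rank adaptation for efficient fine-tuning of large models. *NeurIPS*, 2025.

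## Guide to the appendices

Appendix A proves Theorem 1 and Proposition 2. Appendix B proves Theorem 3 and Corollary 4, and Appendix C proves Theorem 5. Appendix D compares the statements with their predecessors. Unmarked norms are Frobenius norms.

## A Two-sided certificates

Fix $\delta$ and $D$. Abbreviate $\mathcal S=\mathcal S_\delta$, $\widehat{\mathcal S}=\widehat{\mathcal S}_\delta$ and $\omega=\omega_D(\delta)$. Put
$$\widehat{\mathcal R}(X,Y)=\mathcal A(X-I)+\mathcal B(Y-I),\qquad \mathcal R(T)=\widehat{\mathcal R}(T,T^{-1})=\mathcal P_T(D)-\mathcal P_I(D).$$

### A.1 Sublevel sets contain Loewner intervals

**Lemma 6.** *If $(X,Y)\in\widehat{\mathcal S}$ and $Y^{-1}\preceq T'\preceq X$, then $T'\in\mathcal S$. In particular, for $T\in\mathcal S$,*
$$2(I+T^{-1})^{-1}\preceq T'\preceq\tfrac12(I+T)\quad\Longrightarrow\quad T'\in\mathcal S. \tag{7}$$
*The two endpoints in (7) differ by $\frac12(T-I)^2(T+I)^{-1}$.*

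*Proof.* We have $T'\in\mathcal Q$, $T'\preceq X$ and $T'^{-1}\preceq Y$. Monotonicity gives $F(T')\le\Psi(X,Y)\le F(I)+\delta$. For (7), apply this to the midpoint of $(I,I)$ and $(T,T^{-1})$. The last claim follows from
$$\frac{1+t}2-\frac{2t}{1+t}=\frac{(t-1)^2}{2(t+1)}.\qquad\square$$

Taking $T'=X$ shows that $\mathcal S$ is the projection of $\widehat{\mathcal S}$. Thus $\mathcal S$ is convex, and linear optimization over it is one query.

### A.2 The narrow case

Put $\mathcal Z=\mathcal S-I$, a compact convex set containing $0$. Define
$$a=\max_{\Delta\in\mathcal Z}\|\mathcal L(\Delta)\|,\qquad b=\max_{\Delta,\Delta'\in\mathcal Z}\|\mathcal M(\Delta,\Delta')\|.$$

**Lemma 7.** *If $\tau\le1/2$, then $\omega\le a+8b$, $a\le387\omega$ and $b\le24300\omega$.*

*Proof.* Every eigenvalue $\lambda$ of a matrix in $\mathcal S$ satisfies $\lambda+\lambda^{-1}-2\le1/2$. Hence each $\Delta\in\mathcal Z$ has spectrum in $[-1/2,1]$.

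For $x\in[-1/2,1]$ and $t\in[0,1]$, we have $2+x\le3(1+tx)$. Indeed, this inequality is affine in $t$ and holds at $t=0$ and $t=1$. Therefore
$$0\preceq\tfrac16\Delta^2(I+t\Delta)^{-1}\preceq\tfrac12\Delta^2(2I+\Delta)^{-1}.$$
By (7) with $T=I+\Delta$, the matrix
$$\Delta^{[t]}=\tfrac12\Delta-\tfrac16\Delta^2(I+t\Delta)^{-1}$$
belongs to $\mathcal Z$. It commutes with $\Delta$, and
$$(I+t\Delta)^{-1}=I-t\Delta+t^2\Delta^2-t^3\Delta\big(3\Delta-6\Delta^{[t]}\big).$$
This gives the exact expansion
$$\mathcal R(I+t\Delta)=t\mathcal L(\Delta)+t^2\mathcal M(\Delta,\Delta)-t^3\big[3\mathcal M(\Delta,\Delta)-6\mathcal M(\Delta,\Delta^{[t]})\big]. \tag{8}$$
At $t=1$ the right side is $\mathcal L(\Delta)-2\mathcal M(\Delta,\Delta)+6\mathcal M(\Delta,\Delta^{[1]})$. Hence $\omega\le a+8b$.

For the reverse bounds, note that the bracket in (8) has norm at most $9b$. Choose $\Delta,\Delta'$ attaining $b$, and set $t=1/90$. Apply (8) to $\Delta$ and $\Delta'$ with parameter $t$, and to $(\Delta+\Delta')/2$ with parameter $2t$. We obtain
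$$\big\|\mathcal R(I+t\Delta+t\Delta')-\mathcal R(I+t\Delta)-\mathcal R(I+t\Delta')-2t^2\mathcal M(\Delta,\Delta')\big\|\le9(8+1+1)t^3b=t^2b .$$
All three coordinates lie in $\mathcal S$, so $2t^2b\le3\omega+t^2b$. Thus $t^2b\le3\omega$, that is, $b\le24300\omega$.

Finally, (8) gives $ta\le\omega+(1+9t)t^2b\le4.3\omega$. Hence $a\le387\omega$. $\square$

The spanner in (3) has $p\le k(k+1)/2\le k^2$ elements. Linearity and bilinearity give
$$a\le2\sum_i\|\mathcal L(\Delta_i)\|\le2pa,\qquad b\le4\sum_{i,j}\|\mathcal M(\Delta_i,\Delta_j)\|\le4p^2b .$$
Consequently,
$$\omega\le a+8b\le\beta_\delta(D)\le(774p+777600p^2)\,\omega\le10^6k^4\omega. \tag{9}$$

### A.3 The wide case

**Lemma 8.** *If $\tau>1/2$, then $\omega\le\max_{\widehat{\mathcal S}}\|\widehat{\mathcal R}\|\le894k^2\omega$.*

*Proof.* The first inequality holds because $(T,T^{-1})\in\widehat{\mathcal S}$ for $T\in\mathcal S$.

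*An interval of definite width.* Let $z_0=(X_0,Y_0)$ attain $\tau$. Let $z_1=(X_1,Y_1)\in\widehat{\mathcal S}$ be arbitrary, and let $z_2=(X_2,Y_2)=(I,I)$. Their average $(X,Y)$ lies in $\widehat{\mathcal S}$. Since $Y_i\succeq X_i^{-1}$,
$$\operatorname{tr}(X_iY_j)+\operatorname{tr}(X_jY_i)\ge\operatorname{tr}(X_iX_j^{-1})+\operatorname{tr}(X_jX_i^{-1})\ge2k$$
for all $i,j$. The last step uses that the two products have reciprocal positive eigenvalues. For $(i,j)=(0,2)$, the left side equals $2k+\tau$. Summing gives $\operatorname{tr}(XY)\ge k+\tau/9$. Hence
$$W=Y^{1/2}XY^{1/2}-I\succeq0,\qquad s:=\frac{\operatorname{tr}W}{k}>\frac1{18k}.$$

*Rank-one segments.* Let $u_1,\dots,u_k$ be an orthonormal eigenbasis of $W$. With independent uniform signs $\sigma_j$, put $v=k^{-1/2}W^{1/2}\sum_j\sigma_ju_j$. For every choice of signs, $\|v\|^2=s$ and $vv^\top\preceq W$. Also $\mathbb E\,vv^\top=W/k$.

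For $0\le t\le1$, the matrix $T_t=Y^{-1/2}(I+tvv^\top)Y^{-1/2}$ lies between $Y^{-1}$ and $X$. It belongs to $\mathcal S$ by Lemma 6, and its inverse is
$$T_t^{-1}=Y-\frac{t}{1+ts}Y^{1/2}vv^\top Y^{1/2}.$$
Thus $\varphi(t)=\mathbb E\,\mathcal R(T_t)$ has norm at most $\omega$ and satisfies
$$\varphi(t)=\mathcal R(Y^{-1})+\frac tk\,\mathcal A(X-Y^{-1})-\frac{t}{k(1+ts)}\,\mathcal B(Y^{1/2}WY^{1/2}).$$

*Separating the two terms.* Direct substitution gives
$$(1+s)\varphi(1)-(2+s)\varphi(1/2)+\varphi(0)=\frac{s}{2k}\,\mathcal A(X-Y^{-1}).$$
It follows that $\|\mathcal A(X-Y^{-1})\|\le(8k/s+4k)\omega\le148k^2\omega$. Since $\widehat{\mathcal R}(X,Y)=\mathcal R(Y^{-1})+\mathcal A(X-Y^{-1})$, we get $\|\widehat{\mathcal R}(X,Y)\|\le149k^2\omega$.

The map $\widehat{\mathcal R}$ is affine and vanishes at $z_2$. Therefore
$$\|\widehat{\mathcal R}(z_0)+\widehat{\mathcal R}(z_1)\|\le447k^2\omega\qquad\text{for every }z_1\in\widehat{\mathcal S}.$$
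The choice $z_1=(I,I)$ bounds $\|\widehat{\mathcal R}(z_0)\|$ by the same quantity. The triangle inequality finishes the proof. $\square$

The spanner in (4) has at most $k(k+1)\le2k^2$ elements. Hence
$$\omega\le\max_{\widehat{\mathcal S}}\|\widehat{\mathcal R}\|\le\beta_\delta(D)\le3576k^4\omega. \tag{10}$$

### A.4 Proof of Theorem 1

For $T\in\mathcal S$, put $C_T=T^{1/2}-T^{-1/2}$. Then $T-I=T^{1/2}C_T$ and $T^{-1}-I=-C_TT^{-1/2}$. By Cauchy–Schwarz,
$$\|\mathcal R(T)\|\le\sqrt{u_0}\|U\|_{\rm op}\|C_TU^\top D\|+\ell_0^{-1/2}\|V\|_{\rm op}\|DV^\top C_T\|\le c_{\mathcal Q}\sqrt{\operatorname{tr}(Q_DC_T^2)} .$$
Since $C_T^2=T+T^{-1}-2I$, we have $\omega\le c_{\mathcal Q}\sqrt{w_D(\delta)}$. Together with (9) and (10), this proves (5).

Now take a subgradient certificate and $(X,Y)\in\widehat{\mathcal S}$. Complementarity in (1) gives $\langle\Lambda_u,X-I\rangle\le0$. It also gives $\Lambda_l\underline T=\Lambda_l$, so $\Lambda_l\underline T^{-1}=\Lambda_l$ and $\langle\Lambda_l,Y-I\rangle\le0$. The subgradient inequality yields
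$$\delta\ge\operatorname{tr}[P_V(X-I)+P_U(Y-I)]\ge\operatorname{tr}[\widetilde P(X+Y-2I)].$$
Because $X+Y-2I\succeq Y^{-1}+Y-2I\succeq0$, we conclude that
$$Q_D\preceq\kappa\widetilde P\quad\Longrightarrow\quad w_D(\delta)\le\kappa\delta. \tag{11}$$
Now (6) follows from $\widetilde P\succeq(P_U+P_V)/2$ and $c_{\mathcal Q}\le C_{\mathcal Q}$.

It remains to count queries. The theorem of Awerbuch & Kleinberg (2008) states that, for a compact set spanning $\mathbb R^p$, a spanner with coefficient bound $2$ can be found with $O(p^2\log(p+1))$ linear optimizations over the set.

If our set $K\subset\mathbb R^p$ does not span, we first find its span. Keep a list of points of $K$ and a list of vectors orthogonal to $K$, both initially empty. Choose $u\ne0$ orthogonal to both lists and maximize $\pm\langle u,\cdot\rangle$ over $K$. This either produces a new independent point or shows that $u\perp K$. After $p$ rounds, the listed points span the same space as $K$.

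Here $p\le k(k+1)$. The values $\tau$ and $w_D(\delta)$ take one query each, and only the latter involves $D$. $\square$

### A.5 Proof of Proposition 2

One direction is (11). Conversely, assume $w_D(\delta)\le\kappa\delta$ for all $\delta\ge0$. Consider the positive definite pairs satisfying
$$X\preceq\overline T,\qquad Y\preceq\underline T^{-1},\qquad Y^{-1}-X\preceq0 .$$
Each has $\Psi(X,Y)\ge F(X)\ge F(I)$. Taking $\delta=\Psi(X,Y)-F(I)$ shows that $(I,I)$ minimizes
$$\Psi(X,Y)-\kappa^{-1}\operatorname{tr}[Q_D(X+Y)]$$
under these constraints. They are convex, and they are strictly feasible because $\underline T\prec\overline T$. The KKT conditions give a subgradient $(P_V,P_U)$ of $\Psi$ at $(I,I)$ and PSD multipliers with
$$P_V+\Lambda_u=P_U+\Lambda_l=\kappa^{-1}Q_D+\Lambda_0,\qquad \Lambda_u(\overline T-I)=\Lambda_l(\underline T^{-1}-I)=0 .$$
These relations imply (1) and $Q_D\preceq\kappa\widetilde P$.

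We must still check that $(P_V,P_U)$ comes from a PSD subgradient of $\Phi$. Restrict $\Phi$ to PSD operators supported on $\operatorname{range}H$, where $H$ is a relative interior point. The chain rule supplies a subgradient $\Xi$ of this restriction that induces $(P_V,P_U)$. Monotonicity gives $\Xi\succeq0$.

Let $\Pi$ project onto $\operatorname{range}H$ and put $O=2\Pi-I$. For every PSD $A$, invariance, convexity and monotonicity give
$$\Phi(A)\ge\Phi\big(\tfrac12(A+OAO)\big)\ge\Phi(\Pi A\Pi)\ge\Phi(H)+\operatorname{Tr}[\Xi(A-H)].$$
Thus $\Xi$, extended by zero, is a subgradient on the whole PSD cone. $\square$

## B Optimizer geometry and identification

### B.1 Proof of Theorem 3

*The affine hull.* By the definition of $\mathcal N$, every minimizer has the form $I+NZN^\top$. This settles the case $d=0$.

Otherwise, choose minimizers $T_1,\dots,T_p$ such that the ranges of $T_i-I$ span $\mathcal N$. Set
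$$X=\frac1p\sum_i\frac{I+T_i}2,\qquad Y=\frac1p\sum_i\frac{I+T_i^{-1}}2 .$$
Then $(X,Y)\in\widehat{\mathcal S}_0$. Operator convexity of inversion gives
$$X-Y^{-1}\succeq\frac1{2p}\sum_i(T_i-I)^2(T_i+I)^{-1}\succeq\epsilon NN^\top$$
for some $\epsilon>0$, since the middle matrix is PSD with range $\mathcal N$. By Lemma 6, $\mathrm{Opt}$ contains $X-NZN^\top$ whenever $0\preceq Z\preceq\epsilon I$. This family has dimension $d(d+1)/2$, which proves the claim.

*1 ⇔ 2.* The compact sets $\mathcal S_\delta$ decrease to $\mathcal S_0$, and $\mathcal R$ is continuous. Hence $\omega_D(\delta)\to\omega_D(0)$.

*2 ⇒ 3.* Let $T\in\mathrm{Opt}$. The scalar harmonic–geometric–arithmetic mean inequalities and (7) give $T^{1/2}\in\mathrm{Opt}$. Therefore
$$0=\big\langle D,\ \mathcal R(T)-2\mathcal R(T^{1/2})\big\rangle=\|(T^{1/2}-I)U^\top D\|^2+\|DV^\top(T^{-1/2}-I)\|^2 .$$
The symmetric matrices $T^{\pm1/2}-I$ have the same range as $T-I$. As $T$ varies, these ranges span $\mathcal N$, so both leakages vanish.

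*3 ⇒ 4.* If $(X,Y)\in\widehat{\mathcal S}_0$, then $X$ and $Y^{-1}$ are minimizers by Lemma 6. Thus $X-I$ and $Y-I$ have range in $\mathcal N$. Zero leakage gives $Q_DN=0$, so $\operatorname{tr}[Q_D(X+Y-2I)]=0$.

*4 ⇒ 2.* This follows from $\omega_D(0)\le c_{\mathcal Q}\sqrt{w_D(0)}$. $\square$

### B.2 Proof of Corollary 4

Let $\omega^{(j)}$ be the largest distance from $\mathcal P_{T_j}(D)$ to the response of a feasible $T$ with $F(T)\le F(T_j)$. All minimizers are among these $T$. Theorem 1 gives $\omega^{(j)}\le e_j\le10^6k^4\omega^{(j)}$, which proves the first claim.

If $e_j\to0$, any two optimal responses are within $2e_j$ of each other for all $j$, so they coincide. Conversely, if they coincide, Theorem 3 gives $\omega^{(j)}\le2\omega_D(F(T_j)-F(I))\to0$. $\square$

## C The sharp exponent

### C.1 Proof of Theorem 5(a)

Call a function of $T\succ0$ *elementary* if it has the form
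$$b+\sum_ia_i\lambda_i(L(T)),\qquad L(T)=L_0+\mathcal G(T-I)+\mathcal G'(T^{-1}-I).$$
Here $a_1\ge a_2\ge\dots\ge0$, the matrix $L_0$ is symmetric, and $\mathcal G,\mathcal G'$ are linear maps taking PSD matrices to PSD matrices. By Fan's trace inequality, this function is the maximum of the smooth convex functions
$$T\mapsto b+\operatorname{Tr}(\Xi L(T)) \tag{12}$$
over the compact set of symmetric $\Xi$ with eigenvalues $(a_i)$.

Define the residual
$$\rho(T)=\max\big\{0,\ F(T)-F(I),\ \lambda_{\max}(T-\overline T),\ \lambda_{\max}(T^{-1}-\underline T^{-1})\big\}.$$
It is the maximum of zero and finitely many elementary functions. Its zero set is $\mathrm{Opt}$, and it equals $F-F(I)$ on $\mathcal Q$.

For a subspace $\mathcal V\supseteq\mathcal N$ with orthogonal projector $\Pi$, define the slice
$$\Sigma_{\mathcal V}=\{T\succ0:T-I=\Pi(T-I)\Pi\}\supseteq\mathrm{Opt}.$$
We prove the following by induction on $j=\dim\mathcal V-\dim\mathcal N$. Constants denoted by $C$ may change from line to line.

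**Claim.** *On each compact $K\subset\Sigma_{\mathcal V}$, one has $\operatorname{dist}_F(T,\mathrm{Opt})\le C\rho(T)^{2^{-j}}$.*

Since $\rho$ is bounded on $K$, a bound with a larger exponent also suffices.

*Removing constant eigenvalues.* Call an eigenvector $q$ of $L_0$ *frozen* if $\mathcal G(\Pi)q=\mathcal G'(\Pi)q=0$. If $\Delta=\Pi\Delta\Pi$ is symmetric and $c=\|\Delta\|_{\rm op}$, then
$$0\preceq\mathcal G(\Delta+c\Pi)\preceq2c\,\mathcal G(\Pi).$$
Thus $\mathcal G(\Delta)q=0$ for frozen $q$, and likewise for $\mathcal G'$.

On the slice, both $T-I$ and $T^{-1}-I$ are supported on $\mathcal V$. Hence $L(T)=\mu\oplus L'(T)$, where $\mu$ is constant and $L'$ is the compression of $L$ to $q^\perp$. This compression has the same form as $L$. By the rearrangement inequality, the elementary function is a maximum of finitely many elementary functions of $L'$, one for each choice of the weight assigned to $\mu$.

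Repeat this step until no frozen vector remains. The process ends because the matrix size decreases. Discard functions with no nonzero weight. They are constants, and they are nonpositive because $\rho(I)=0$.

If nothing remains, then $\rho=0$ on the slice and the claim holds. Otherwise, $\rho=\max\{0,h\}$ on the slice, where $h$ is a finite maximum of elementary functions, each with a nonzero weight and no frozen vector.

*Case 1: $h(T_0)<0$ for some $T_0\in\Sigma_{\mathcal V}$.* For $T\in K$, put $\theta=\rho(T)/(\rho(T)-h(T_0))$. Convexity gives $h((1-\theta)T+\theta T_0)\le0$, so this point lies in $\mathrm{Opt}$. Its distance from $T$ is at most $C\rho(T)$.

*Case 2: $h\ge0$ on $\Sigma_{\mathcal V}$.* Then $h(I)=0$, and $I$ minimizes $h$ on the relatively open slice. By Danskin's theorem, some finite convex combination of functions (12) that are active at $I$ has zero derivative along the slice at $I$. Denote its positive weights by $\theta_l$ and its matrices by $\Xi_l$. On the slice, the combination equals
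$$\operatorname{tr}[P(T-I)]+\operatorname{tr}[P'(T^{-1}-I)],$$
where
$$P=\sum_l\theta_l\,\Pi\mathcal G_l^*(\Xi_l)\Pi\succeq0,\qquad P'=\sum_l\theta_l\,\Pi(\mathcal G_l')^*(\Xi_l)\Pi\succeq0 .$$
The derivative condition says that $P=P'$. Therefore
$$\rho(T)\ge\operatorname{tr}[P(T+T^{-1}-2I)]=\|T^{-1/2}(T-I)P^{1/2}\|^2\qquad(T\in\Sigma_{\mathcal V}). \tag{13}$$

We show that $P\ne0$. The matrix $\Xi_1$ is nonzero and PSD. It maximizes $\operatorname{Tr}(\Xi L_0)$ over its orthogonal conjugates, where $L_0$ belongs to the corresponding elementary function. Differentiating along conjugations shows that $\Xi_1$ commutes with $L_0$. Its range therefore contains an eigenvector $q$ of $L_0$. If $P=P'=0$, taking traces gives
$$\operatorname{Tr}[\Xi_1\mathcal G_1(\Pi)]=\operatorname{Tr}[\Xi_1\mathcal G_1'(\Pi)]=0 .$$
All these matrices are PSD, so $q$ would be frozen, a contradiction.

Put $\mathcal V'=\mathcal V\cap\ker P$, with projector $\Pi'$. Applying (13) to minimizers gives $\mathcal N\subseteq\mathcal V'\subsetneq\mathcal V$. In particular, Case 2 cannot occur when $j=0$, which establishes the base of the induction.

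For $T\in K$, let $T'=\Pi'T\Pi'+I-\Pi'$. These matrices form a compact subset of $\Sigma_{\mathcal V'}$. Since $\Pi-\Pi'$ projects onto $\operatorname{range}P$, inequality (13) gives
$$\|T-T'\|\le2\|(T-I)(\Pi-\Pi')\|\le C\sqrt{\rho(T)} .$$
The convex function $\rho$ is Lipschitz on compact subsets of the positive definite cone, so $\rho(T')\le C\sqrt{\rho(T)}$. By induction,
$$\operatorname{dist}_F(T,\mathrm{Opt})\le C\sqrt{\rho(T)}+C\rho(T')^{2^{-(j-1)}}\le C\rho(T)^{2^{-j}} .$$
This proves the claim.

Taking $\mathcal V=\mathbb R^k$ and $K=\mathcal Q$ gives the distance bound. Under zero leakage, $\mathcal R$ vanishes on $\mathrm{Opt}$ by Theorem 3. It is Lipschitz on $\mathcal Q$, so the response bound follows. $\square$

### C.2 Proof of Theorem 5(b)

Take $m=k+2r$, $n=k+r$, $U=\left[\begin{smallmatrix}I_k\\0\end{smallmatrix}\right]$ and $V=[\,I_k\ \ 0\,]$. With $E_{ij}$ the $m\times n$ matrix units, define
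$$Z_1=\frac{E_{1,k+1}+E_{k+1,1}}{\sqrt2},\qquad Z_j=\frac{E_{j,k+j}+E_{k+j,j}+E_{k+r+j,\,j-1}}{\sqrt3}\quad(2\le j\le r).$$
The loss is
$$\ell(M)=\tfrac12\sum_{j<r}\langle Z_j,M\rangle^2+\tfrac12\big(\langle Z_r,M\rangle+1\big)^2 .$$
Its gradient at $M=UV$ is $D=Z_r$. With $J(\dot U,\dot V)=\dot UV+U\dot V$, its Gauss–Newton operator is $H=\sum_j(J^*Z_j)(J^*Z_j)^\top$.

*The objective.* We have $J\mathcal W(T,T^{-1})J^*=\mathcal P_T$. The nonzero spectrum of $H^{1/2}\mathcal W(T,T^{-1})H^{1/2}$ is therefore that of the Gram matrix $[\langle Z_i,\mathcal P_T(Z_j)\rangle]_{i,j}$. In block form,
$$\mathcal P_T\begin{bmatrix}0&A\\B&0\end{bmatrix}=\begin{bmatrix}0&TA\\BT^{-1}&0\end{bmatrix}.$$
Different $Z_j$ use disjoint columns of $A$ and disjoint rows of $B$. The Gram matrix is thus diagonal, and $F=\max_jg_j$, where
$$g_1=\tfrac12\big[T_{11}+(T^{-1})_{11}\big],\qquad g_j=\tfrac13\big[T_{jj}+(T^{-1})_{jj}+(T^{-1})_{j-1,j-1}\big]\quad(j\ge2).$$

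*The minimizers.* For the standard basis vectors $\mathbf e_j$,
$$T_{jj}+(T^{-1})_{jj}-2=\|T^{-1/2}(T-I)\mathbf e_j\|^2 .$$
Hence $F\ge g_1\ge1=F(I)$. If $F(T)=1$, then $g_1\le1$ forces $T\mathbf e_1=\mathbf e_1$. Given $T\mathbf e_{j-1}=\mathbf e_{j-1}$, the inequality $g_j\le1$ forces $T\mathbf e_j=\mathbf e_j$. Conversely, every $T$ fixing $\mathbf e_1,\dots,\mathbf e_r$ has $F(T)=1$.

Thus $\mathcal N=\operatorname{span}\{\mathbf e_{r+1},\dots,\mathbf e_k\}$. The gradient $Z_r$ has zero leakage, and $\mathcal P_I(D)=D$ has norm one.

*Near-minimizers.* Given $0<\delta\le1/2$, set $x_j=(2\delta)^{2^{-j}}$ and
$$T=\operatorname{diag}(1+x_1,\dots,1+x_r,1,\dots,1)\in\mathcal Q .$$
Since $x_1^2=2\delta$ and $x_j^2=x_{j-1}\le x_j$,
$$g_1-1=\frac{x_1^2}{2(1+x_1)}\le\delta,\qquad 3(g_j-1)=\frac{x_j^2}{1+x_j}-\frac{x_{j-1}}{1+x_{j-1}}\le0\quad(j\ge2).$$
So $T\in\mathcal S_\delta$. The $(r,k+r)$ entry of $\mathcal R(T)$ is at least $x_r/\sqrt3$, which proves the lower bound. $\square$

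## D Comparison with the closest results

| Question | Anonymous (2026) | This paper |
|---|---|---|
| Upper bound on the response error | $C_{\mathcal Q}\sqrt{\kappa\delta}$, under coverage | Always finite and never larger (Theorem 1) |
| Ratio of the bound to the true error | Unbounded, even for $k=1$ (Section 3) | At most $10^6k^4$ (Theorem 1) |
| Optimizer dimension and exact identification test | $\lambda_{\max}$, interior optimum, simple or fully supported top eigenspace | Every criterion and every optimum (Theorem 3) |
| Stopping rule | Requires a finite coverage coefficient | Converges exactly when the response is identified (Corollary 4) |
| Rate without coverage | None given | Sharp exponent $2^{-r}$ for polyhedral criteria (Theorem 5) |
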